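# CONTINUOUS DECISION-SUFFICIENT REPRESENTATIONS: UNIVERSAL COMPRESSION AND A DIMENSION–REGRET LAW FOR OVERLAP LOSSES

Claude

*Autonomous unpublished manuscript*

## Abstract

How many coordinates must a predictor pass to a decision maker when the representation may be nonlinear and a small regret is acceptable? We prove that every bounded loss with $M$ decisions and $N$ outcomes has a continuous interface with $O(\varepsilon^{-2}\log M\log^2N)$ coordinates and regret at most $\varepsilon$ under every distribution. Errors in these coordinates transfer linearly to regret, with an absolute constant. Every multi-label loss therefore has an interface of polynomial dimension, including losses with variable cardinalities and item-dependent costs.

For symmetric overlap losses with a fixed outcome size and a budget proportional to $n$, we determine the optimal dimension at all small tolerances, up to one logarithmic factor. If $D_L$ is the dimension of the active Johnson layers and $\Lambda=\log(1+\varepsilon^2D_L/n)$, the optimum lies between constant multiples of $n\Lambda/\varepsilon^2$ and $n\Lambda(1+\Lambda)/\varepsilon^2$. At zero tolerance it equals $D_L$. The saving requires nonlinearity. For the balanced majority loss at constant regret, affine interfaces need $2^{\Omega(n)}$ coordinates, while the continuous optimum lies between $\Omega(n^2)$ and $O(n^3)$.

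## 1 Introduction

A predictor that serves a downstream optimizer has to summarize an outcome distribution in a vector of limited length. Anonymous (2026) determines this length for overlap losses $L(S,e)=\ell(|S\cap e|)$, where the decision $S$ contains $K$ of $n$ items and the outcome $e$ contains $m$. The answer is the dimension $D_L$ of the active Johnson layers, which can be exponential in $n$. That result assumes an affine summary, exactly optimal decisions, and a symmetric loss with fixed cardinalities. Learned representations are usually nonlinear, however, and they are used at positive regret.

Suppose, for example, that three of $n$ sites fail, half of the sites can be protected, and a reward requires protecting all three failures. Here $D_L=\binom n3-1$, so an exact affine interface retains the entire distribution. At the other extreme, one number suffices if it may simply name the best decision. That number jumps as the distribution varies, so it cannot be the output of a continuous predictor such as a neural network. The same objection applies to selecting a short list of representative outcomes.

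The question is therefore how far a *continuous* summary can be compressed at a given regret. In the example, our results place the answer between $\Omega(n\log n)$ and $O(n\log^2n)$ at small constant regret. Affine summaries still need $\Omega(n^3/\log^3n)$ coordinates.

Our interface first replaces the distribution by a maximum-entropy distribution with nearly the same expected losses. These replacements form a family that is small in total variation, so it admits a short continuous code of constant accuracy. Repeating the procedure on the residual reaches accuracy $\varepsilon$ at geometrically decreasing cost. For necessity, we construct a large sphere of distributions whose antipodal points call for different decisions.

**Contributions.**

- **Universal compression.** Every bounded finite loss has a continuous interface of polylogarithmic dimension with a linear regret bound (Theorem 1). No symmetry or rank assumption is needed, and one interface can serve many losses.
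- **A dimension–regret law.** For every fixed nonconstant overlap profile, we prove a lower bound that matches the construction up to a factor $1+\Lambda$ (Theorem 2). The law describes the transition from $D_L$ coordinates to nearly $n/\varepsilon^2$.
- **An exponential advantage over affine interfaces.** For balanced majority, the affine dimension at constant regret is exponential, while the continuous dimension is between quadratic and cubic (Theorem 3).

## 2 Related Work

Prediction dimension has mostly been studied for affine interfaces and convex surrogates. Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) give general bounds on convex calibration dimension. Anonymous (2026) shows that both dimensions equal $D_L$ for symmetric fixed-cardinality losses. With variable cardinalities, Zhang (2026a;b) proves that the convex calibration dimension is $\Theta(n^2)$ for F1 and $\Theta(2^n)$ for Jaccard. The latter paper also obtains regret $\varepsilon$ for Jaccard in dimension $O(n/\varepsilon^2)$, using an affine MinHash interface. Theorem 3 shows that affine constructions cannot cover all overlap losses (Table 1).

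**Table 1:** Dimension results for decision-sufficient representations.

| Work | Losses | Representation | Regret | Dimension |
|---|---|---|---|---|
| Anonymous (2026) | Symmetric, fixed cardinality | Affine or convex | $0$ | $D_L$ |
| Zhang (2026b) | Jaccard | Affine | $\varepsilon$ | $O(n/\varepsilon^2)$ |
| Theorem 1 | All bounded finite losses | Continuous | $\varepsilon$ | $O(\varepsilon^{-2}\log M\log^2N)$ |
| Theorem 2 | Fixed overlap profile | Continuous | $\varepsilon$ | $n\Lambda/\varepsilon^2$, within $O(1+\Lambda)$ |

Approximation theory studies continuous encoders through manifold widths, with lower bounds from the Borsuk–Ulam theorem (DeVore et al., 1989). In Hilbert spaces, Cohen et al. (2022) convert covering numbers into continuous codes, and Lemma 2 uses their argument. Decision error is measured in a maximum norm, where that conversion does not apply directly. We bridge this gap with regularized maximum entropy (Dudík et al., 2007) and Maurey's sampling argument (Pisier, 1981). Short but discontinuous descriptions of this type are familiar from multiplicative weights (Hardt & Rothblum, 2010). Our residual iteration resembles that of Lyubarskii & Vershynin (2010).

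Topological methods also appear in replicable learning (Chase et al., 2023; Dixon et al., 2023). Chornomaz et al. (2025) build spheres of distributions from dual shattered sets and from products of classes, and our hard families use related ideas. The additional difficulty here is to make every antipodal mixture nearly equalize all decisions. Our parametrization of the sphere comes from necklace splitting (Hobby & Rice, 1965; Alon & West, 1986).

## 3 Continuous Predictive Interfaces

Let $L$ be an $M\times N$ loss matrix with entries in $[0,1]$ and rows $L_S$. For $p$ in the probability simplex $\Delta_N$, put
$$\operatorname{Reg}_L(S;p)=\langle L_S,p\rangle-\min_{S'}\langle L_{S'},p\rangle .$$

**Definition 1 (Continuous interface dimension).** *A map $R:\Delta_N\to\mathbb R^d$ is $\varepsilon$-sufficient if some decoder, observing only $R(p)$, has expected regret at most $\varepsilon$ for every $p$. The least $d$ admitting a continuous $\varepsilon$-sufficient map is denoted $\dim_\varepsilon(L)$.*

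The decoder may be discontinuous or randomized. Our constructions use deterministic decoders.

For overlap losses we use three facts from Anonymous (2026, Equation 4 and Theorems 1–2). Let $W_L=\operatorname{span}\{L_S-L_{S'}\}$, let $D_L=\dim W_L$, and let $p_0$ be uniform.

1. Projection onto $W_L$ is $0$-sufficient.
2. For all sufficiently small nonzero $h\in W_L$, the distributions $p_0\pm h$ have no common optimal decision.
3. Write $\ell(q)=\sum_{j\le r}\alpha_j\binom qj$ with $\alpha_r\ne0$ and $r\ge1$. For fixed $\ell$, large $n$, and $m\le K\le n-m$, the highest active layer is $r$. Hence $D_L=\Theta(n^r)$.

**Proposition 1 (Exact decisions).** *Every symmetric fixed-cardinality overlap loss satisfies $\dim_0(L)=D_L$.*

*Proof.* The first fact gives the upper bound. If $d<D_L$, Borsuk–Ulam applied to a small sphere in $W_L$ gives $h\ne0$ with $R(p_0+h)=R(p_0-h)$. The second fact then rules out sufficiency. □

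Logarithms are natural, $B_1^N$ is the unit ball of $\ell_1^N$, and $\operatorname{range}(f)=\max f-\min f$. Appendix A states the standard results that we use.

## 4 Universal Compression: Sufficiency

In this section, $C$ denotes an absolute constant whose value may change.

**Theorem 1 (Universal compression).** *Let $A\in[-1,1]^{M\times N}$, $0<\varepsilon\le1$, and $T=\varepsilon^{-2}\log(2M)$. For some*
$$d\le CT\log^2(2+N/T),\tag{1}$$
*there are continuous maps $E:B_1^N\to\mathbb R^d$ and $G:\mathbb R^d\to\mathbb R^N$ such that*
$$\|A(x-G(E(x)))\|_\infty\le\varepsilon,\qquad \|E(x)\|_2\le2,\qquad \|G(z)-G(z')\|_1\le C\|z-z'\|_2 .\tag{2}$$
*Consequently, every loss with entries in $[0,1]$ has a continuous interface $R$, of dimension (1) and norm at most $2$, whose decoder satisfies*
$$\operatorname{Reg}_L(\operatorname{dec}(z);p)\le\varepsilon+C\|z-R(p)\|_2\qquad\text{for all }z,p.\tag{3}$$

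Since the interface is bounded, (3) shows that $O(\log(d/\varepsilon))$ bits per coordinate suffice for regret $2\varepsilon$. The compression thus does not depend on high-precision real numbers.

### 4.1 Projection onto a small Gibbs family

Fix $\eta=1/1600$.

**Lemma 1.** *Let $0<\delta\le1$, $T=\delta^{-2}\log(2M)$, and $\lambda=\log(2+N/T)$. There is a continuous map $P:B_1^N\to2B_1^N$ with $\|A(x-P(x))\|_\infty\le\delta$ whose image is covered by at most $\exp(CT\lambda^2)$ balls of $\ell_1$-radius $\eta$.*

*Proof.* Separate the large entries of $x$ by putting
$$s_e=\operatorname{sign}(x_e)\,(|x_e|-1/T)_+,\qquad x'=x-s.$$
Then $s\in B_1^N$ has fewer than $T$ nonzero entries, $x'\in B_1^N$, and $\|x'\|_\infty\le1/T$.

Represent $x'$ by the following distribution on $[N]\times\{+,-\}$:
$$\mu(e,\pm)=(\pm x'_e)_++\frac{1-\|x'\|_1}{2N}.$$
With $(\Pi\mu)_e=\mu(e,+)-\mu(e,-)$, we have $\Pi\mu=x'$. If $\mu_0$ is uniform on these $2N$ points, then
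$$\mathrm{KL}(\mu\|\mu_0)\le\log(1+2N/T)\le2\lambda.$$

Set $\beta=2\lambda/\delta\ge1$, and define
$$\nu=\arg\min_{\nu'\in\Delta_{2N}}\Big\{\mathrm{KL}(\nu'\|\mu_0)+\beta\|A\Pi(\nu'-\mu)\|_\infty\Big\},\qquad P(x)=s+\Pi\nu .\tag{4}$$
The objective is jointly continuous and is strictly convex in $\nu'$. Its unique minimizer therefore depends continuously on $x$. Comparison with $\nu'=\mu$ gives $\|A(x-P(x))\|_\infty\le2\lambda/\beta=\delta$.

It remains to cover the image. Let $\mathcal F$ consist of the rows of $A\Pi$ and their negatives. Entropy has infinite slope at the boundary of the simplex, so $\nu$ has full support. The optimality condition in (4) then gives
$$\nu\propto e^{\beta f}\qquad\text{for some }f\in\operatorname{conv}\mathcal F.$$
Let $\widehat f$ be the average of $k$ independent random members of $\mathcal F$, each with mean $f$. Put $\widehat\nu\propto e^{\beta\widehat f}$ and $\xi=\beta(\widehat f-f)$. Then
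$$\mathrm{KL}(\nu\|\widehat\nu)=\log\mathbb E_\nu e^{\xi}-\mathbb E_\nu\xi .$$
At each point, $\xi$ has mean zero, and Hoeffding's lemma gives $\mathbb Ee^{\xi}\le e^{\beta^2/(2k)}$. By Jensen's inequality, some $\widehat f$ has $\mathrm{KL}(\nu\|\widehat\nu)\le\beta^2/(2k)$. For $k=\lceil4\beta^2/\eta^2\rceil$, Pinsker's inequality yields $\|\nu-\widehat\nu\|_1\le\eta/2$. The number of possible $\widehat f$ is at most $(2M)^k\le\exp(CT\lambda^2)$.

Finally, let $t=\min(N,\lfloor T\rfloor)$. The $t$-sparse vectors in $B_1^N$ have an $\eta/2$-net of size at most $\binom Nt(1+4/\eta)^t\le\exp(CT\lambda)$. Since $\Pi$ does not increase the $\ell_1$-norm and $\lambda\ge\log2$, adding the two nets proves the lemma. □

### 4.2 A continuous code of constant accuracy

The next lemma applies the construction of Cohen et al. (2022) to signed square roots.

**Lemma 2.** *Suppose $Y\subseteq2B_1^N$ is covered by at most $e^H$ balls of $\ell_1$-radius $\eta$, where $H\ge1$. For some $d\le CH$, there are a continuous map $E:Y\to\mathbb R^d$ with $\|E(y)\|_2\le\sqrt2$ and a map $G:\mathbb R^d\to\mathbb R^N$, $C$-Lipschitz from $\ell_2$ to $\ell_1$, such that $\|y-G(E(y))\|_1\le1/2$ on $Y$.*

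*Proof.* Put $\sigma(y)_e=\operatorname{sign}(y_e)\sqrt{|y_e|}$. This maps $2B_1^N$ onto the Euclidean ball $B$ of radius $\sqrt2$, and
$$\|\sigma(y)-\sigma(y')\|_2^2\le2\|y-y'\|_1,\qquad \|y-y'\|_1\le2\sqrt2\,\|\sigma(y)-\sigma(y')\|_2 .$$
Choose one point of $Y$ in each covering ball that meets $Y$. Their images form a $2\sqrt\eta$-net $X$ of $\sigma(Y)$.

The Johnson–Lindenstrauss lemma gives a $1$-Lipschitz map $f:X\to\mathbb R^d$ with a $2$-Lipschitz inverse. By Kirszbraun's theorem, $f$ extends to $\mathbb R^N$ and its inverse extends to a map $g$ on $\mathbb R^d$, with the same constants. Projecting onto $B$, we may assume that $g$ takes values in $B$. Translating $\mathbb R^d$, we may assume $f(0)=0$.

Since $g\circ f$ is $2$-Lipschitz and fixes $X$, it moves every point of $\sigma(Y)$ by at most $6\sqrt\eta$. Take $E=f\circ\sigma$ and $G=\sigma^{-1}\circ g$. The $\ell_1$-error is at most $12\sqrt{2\eta}<1/2$. □

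### 4.3 Residual iteration

Coding the Gibbs family directly to accuracy $\varepsilon$ would cost a further factor $\varepsilon^{-2}$. Iteration avoids this factor, because later residuals are smaller and can be treated with larger relative error.

*Proof of Theorem 1.* Let $\delta_j=(\varepsilon/4)(3/2)^j$, and let $J$ be the first index with $\delta_J\ge1$. For $j<J$, take $P_j$ from Lemma 1 at accuracy $\delta_j$. Take $E_j,G_j$ from Lemma 2 for the image of $P_j$. Starting from $x_0=x$, define
$$y_j=P_j(x_j),\qquad x_{j+1}=2\big(y_j-G_j(E_j(y_j))\big).$$
Every $x_j$ lies in $B_1^N$ and depends continuously on $x$. Telescoping gives
$$x=\sum_{j<J}2^{-j}G_j(E_j(y_j))+\sum_{j<J}2^{-j}(x_j-y_j)+2^{-J}x_J .$$
Set
$$E(x)=\big(2^{-j/2}E_j(y_j)\big)_{j<J},\qquad G(z)=\sum_{j<J}2^{-j}G_j(2^{j/2}z_j).$$
Since $\|Ax_J\|_\infty\le1\le\delta_J$, the error in (2) is at most $\sum_{j\le J}2^{-j}\delta_j\le\varepsilon$. Also $\|E(x)\|_2^2\le2\sum_j2^{-j}\le4$, and Cauchy–Schwarz gives the Lipschitz bound for $G$.

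Stage $j$ has $T_j=16(4/9)^jT$ and $\log(2+N/T_j)\le j+\log(2+N/T)$. The total dimension is therefore at most
$$CT\sum_{j\ge0}(4/9)^j\big(j+\log(2+N/T)\big)^2,$$
which proves (1).

For (3), use $A=L$ at accuracy $\varepsilon/2$, and restrict $E$ to the simplex. Let $\operatorname{dec}(z)$ minimize $\langle L_S,G(z)\rangle$. Every expected loss is estimated within $\varepsilon/2+C\|z-R(p)\|_2$, and the regret is at most twice this amount. □

### 4.4 Variable cardinalities and shared interfaces

**Corollary 1 (Multi-label losses).** *Every loss with values in $[0,1]$ on pairs of subsets of $[n]$ has $\dim_\varepsilon(L)=O(n^3/\varepsilon^2)$. If outcomes have size at most $m$, a single continuous interface of dimension*
$$O\big(\varepsilon^{-2}(n+m^2)\,m^2\log^2(en/m)\big)$$
*is $\varepsilon$-sufficient for all losses $\ell_S(|e|,|S\cap e|)\in[0,1]$ and all sets of feasible decisions.*

*Proof.* The first claim takes $M=N=2^n$. For the second, let $A$ have a row $\mathbf 1\{(|e|,|S\cap e|)\in U\}$ for each $S\subseteq[n]$ and $U\subseteq\{0,\dots,m\}^2$. Every loss vector in the statement is a convex combination of these rows, so (2) controls all its expectations. Finally, $\log N\le m\log(en/m)$. □

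Continuity also makes decisions reproducible across data sets, through the rounding argument of Dixon et al. (2023).

**Corollary 2 (Short decision lists).** *Let $d$ be as in (1). For every $\delta>0$, there are a sample size and a deterministic rule with the following property. For each $p$, there is a list of at most $d+1$ decisions, each with regret at most $2\varepsilon$, that contains the rule's output on an i.i.d. sample from $p$ with probability at least $1-\delta$.*

*Proof.* The ball of radius $2$ in $\mathbb R^d$ has finite closed covers by arbitrarily small sets, no $d+2$ of which intersect. By compactness, for all small $\tau>0$, every ball of radius $\tau$ meets at most $d+1$ sets of such a cover. Fix a point in each set. Given the empirical distribution $\widehat p$, decode the point of the first set containing $R(\widehat p)$.

Uniform continuity gives a sample size, independent of $p$, for which $\|R(\widehat p)-R(p)\|_2\le\tau$ with probability at least $1-\delta$. If the sets and $\tau$ are small enough, (3) gives the regret bound. □

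## 5 Overlap Losses: Necessity

**Theorem 2 (Dimension–regret law).** *Fix $m\ge1$, a nonconstant profile $\ell:\{0,\dots,m\}\to[0,1]$, and $\gamma\in(0,1/2]$. There are constants $c,C,\varepsilon_0>0$ such that, for all large $n$, all $K\in[\gamma n,(1-\gamma)n]$, and all $0<\varepsilon\le\varepsilon_0$,*
$$c\,\frac n{\varepsilon^2}\,\Lambda\ \le\ \dim_\varepsilon(L)\ \le\ C\,\frac n{\varepsilon^2}\,\Lambda(1+\Lambda),\qquad \Lambda=\log\Big(1+\frac{\varepsilon^2D_L}n\Big).\tag{5}$$

In particular, $\dim_\varepsilon(L)=\Theta(D_L)$ for $\varepsilon\le\min(\varepsilon_0,\sqrt{n/D_L})$. At larger tolerances, $D_L$ enters only through a logarithm. Constants in this section may depend on $m,\ell,\gamma$, and $r$ is the degree of $\ell$.

*Proof of the upper bound.* If $\varepsilon^2D_L\le n$, then $n\Lambda/\varepsilon^2\ge D_L\log2$, and projection onto $W_L$ suffices. Otherwise, write
$$\langle L_S,p\rangle=\sum_{|U|\le r}\mathbf 1\{U\subseteq S\}\,x_U,\qquad x_U=\alpha_{|U|}\Pr_p(U\subseteq e).$$
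The vector $x$ is linear in $p$, has $O(D_L)$ entries, and has $\ell_1$-norm at most a constant $C_0\ge1$. Apply Theorem 1 to $x/C_0$ and the matrix $\mathbf 1\{U\subseteq S\}$, at accuracy $\varepsilon/(2C_0)$. Here $T=\Theta(n/\varepsilon^2)$, and the logarithm in (1) is $O(\Lambda)$. □

### 5.1 From indistinguishable distributions to regret

Choose disjoint item sets $X_1,\dots,X_m$ of a common size $b\in[\gamma n/(2m),\gamma n/m]$. For a signed measure $h$ on $X_1\times\dots\times X_r$, define
$$\|h\|_\square=\max_{x_j:X_j\to[-1,1]}\Big|\sum_{i_1,\dots,i_r}h(i_1,\dots,i_r)\prod_{j\le r}x_j(i_j)\Big|.$$
By multilinearity, sign-valued functions attain the maximum.

Let $\widehat h$ be the signed measure on outcomes obtained by adjoining independent uniform items from $X_{r+1},\dots,X_m$. Let $q_0$ be uniform on $X_1\times\dots\times X_r$. For any distribution $q$ on this product, put
$$p[q]=p_0+\kappa(\widehat q-\widehat q_0),\qquad \kappa=b^m\Big/\binom nm .$$
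This is a distribution, because $\kappa\widehat q_0$ is the restriction of $p_0$ to outcomes with one item in each part. Moreover, $\kappa$ is bounded below by a positive constant.

**Lemma 3.** *There are constants $c_1,C_1>0$ such that, if an $\varepsilon$-sufficient interface takes the same value at $p[q]$ and $p[q']$, then*
$$\varepsilon\ \ge\ c_1\Big\|\frac{q-q'}2\Big\|_\square-C_1\Big\|\frac{q+q'}2-q_0\Big\|_\square .\tag{6}$$

*Proof.* Put $F_h(S)=\langle L_S,\widehat h\rangle$. We first show that
$$2^{1-r}|\alpha_r|\,\|h\|_\square\le\operatorname{range}(F_h)\le2^{r+1}\|h\|_\square .\tag{7}$$
For the upper bound, split the loss according to which of the first $r$ items lie in $S$. This gives $2^r$ products of indicators, with coefficients in $[0,1]$.

For the lower bound, take sign functions $x_j$ attaining $\|h\|_\square$. For $\sigma\in\{\pm1\}^r$, choose a decision $S_\sigma$ that meets $X_j$ in $\{\sigma_jx_j=1\}$ for $j\le r$ and avoids the other parts. Since $mb\le\gamma n$, items outside the parts can bring its size to $K$. The finite-difference formula for $\alpha_r$ gives
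$$\Big|\sum_\sigma\sigma_1\cdots\sigma_r\,F_h(S_\sigma)\Big|=|\alpha_r|\,\|h\|_\square .$$
The left side is at most $2^{r-1}\operatorname{range}(F_h)$, proving (7).

Now let $f=F_{(q-q')/2}$ and $\bar f=F_{(q+q')/2-q_0}$. All decisions tie under $p_0$, so the two risk functions are a constant plus $\kappa(\bar f\pm f)$. The two regrets of any decision $S$ sum to
$$\kappa\big[2\bar f(S)-\min(\bar f+f)-\min(\bar f-f)\big]\ge\kappa\big[\operatorname{range}(f)-2\operatorname{range}(\bar f)\big].$$
The decoder uses the same distribution of decisions in both cases. Averaging and applying (7) proves (6). □

The next lemma is the necklace-splitting form of Borsuk–Ulam.

**Lemma 4.** *For every continuous $\Phi:[-1,1]^k\to\mathbb R^d$, there is $\theta$ with $\Phi(\theta)=\Phi(-\theta)$ and $|\theta_i|=1$ for all but at most $d$ indices $i$.*

*Proof.* Given a unit vector $v\in\mathbb R^{d+1}$, divide $[0,k]$ into consecutive intervals of lengths $kv_j^2$, carrying the signs of $v_j$. Let $\theta_i(v)$ be the integral of this sign function over $[i-1,i]$. The map $\theta$ is continuous and odd, and the $d$ cuts leave at most $d$ fractional coordinates. Apply Borsuk–Ulam to $\Phi\circ\theta$. □

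### 5.2 A sphere with nearly equalizing antipodal mixtures

**Lemma 5.** *Let $r\ge2$. There are constants $g_0,c_2>0$ with the following property. Suppose $b=g2^s$ for integers $g\ge g_0$ and $s\ge1$, and put $w=g^{r-1}$. If $\varepsilon<c_2/\sqrt w$, then $\dim_\varepsilon(L)>bws/4$.*

*Proof.* **The distributions.** Divide each of $X_2,\dots,X_r$ into $g$ groups of size $2^s$. Identify every group in $X_2$ with $\{\pm1\}^s$. A *cell* is a pair $u=(i,l)$, where $i\in X_1$ and $l=(l_2,\dots,l_r)$ specifies one group in each of $X_2,\dots,X_r$. There are $bw$ cells.

Let $\rho\in(0,1)$ be a constant chosen below. An array $a\in\{\pm1\}^{bws}$ assigns a vector $a_u\in\{\pm1\}^s$ to each cell. Define $q_a$ as follows.

1. Draw a uniform cell $u=(i,l)$ and take the item $i$.
2. From group $l_2$, take a point $v$ with independent coordinates and $\mathbb Ev=\rho a_u$.
3. From each group $l_j$ with $j\ge3$, take an independent uniform item.

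**Most antipodal mixtures are nearly uniform.** Draw $a$ uniformly, and fix sign functions $x_1,\dots,x_r$. The corresponding multilinear form of $(q_a+q_{-a})/2-q_0$ is an average of independent variables $Z_u$, one for each cell. If $\varphi$ is the restriction of $x_2$ to group $l_2$, with Fourier coefficients $\widehat\varphi(U)$, then $Z_u$ is a fixed number in $[-1,1]$ times
$$\sum_{\substack{U\subseteq[s]\\ |U|\ge2\text{ even}}}\rho^{|U|}\,\widehat\varphi(U)\prod_{t\in U}a_{u,t}.$$
Thus $\mathbb EZ_u=0$ and $\mathbb EZ_u^2\le\rho^4$. This sum is a difference of two averages of $\varphi$, so $|Z_u|\le2$.

Put $\tau=2\rho^2\sqrt{(r+2)/w}$, and take $g_0$ large enough that $\tau\le\rho^4$. Bernstein's inequality gives
$$\Pr\Big(\Big|\frac1{bw}\sum_uZ_u\Big|>\tau\Big)\le2\exp\Big(-\frac{bw\tau^2}{2\rho^4+4\tau/3}\Big)\le2e^{-(r+2)b}.$$
There are $2^{rb}$ choices of sign functions. Hence the symmetric set
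$$\mathcal A=\Big\{a:\ \Big\|\frac{q_a+q_{-a}}2-q_0\Big\|_\square\le\tau\Big\}$$
contains at least half of all arrays.

**Interpolating within $\mathcal A$.** By the Sauer–Shelah lemma, $\mathcal A$ shatters a set $I$ of $bws/2$ coordinates. Choose an extension $a(\sigma)\in\mathcal A$ of each $\sigma\in\{\pm1\}^I$, with $a(-\sigma)=-a(\sigma)$. For $\theta\in[-1,1]^I$, let $\sigma$ have independent coordinates with mean $\theta$, and define
$$q^\theta=\mathbb E\,q_{a(\sigma)},\qquad z(\theta)=\mathbb E\,a(\sigma).$$
Both maps are continuous. The map $z$ is odd and agrees with $\theta$ on $I$. Convexity of the norm gives
$$\Big\|\frac{q^\theta+q^{-\theta}}2-q_0\Big\|_\square\le\tau\qquad\text{for every }\theta.\tag{8}$$

**An indistinguishable pair is far apart.** Suppose a continuous $\varepsilon$-sufficient interface has dimension at most $bws/4$. Lemma 4 gives $\theta$ such that the interface agrees at $p[q^\theta]$ and $p[q^{-\theta}]$, while at least $bws/4$ entries of $z=z(\theta)$ have absolute value one. Fix $t\in[s]$ for which the average of $|z_{u,t}|$ over cells is at least $1/4$.

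Assign an independent uniform sign $\omega_{j,l_j}$ to every group. On group $l_2$ of $X_2$, take $x_2(v)=\omega_{2,l_2}v_t$. On group $l_j$ of $X_j$, for $j\ge3$, take $x_j=\omega_{j,l_j}$. Choosing $x_1$ optimally for each $\omega$ shows that
$$\begin{aligned}
\Big\|\frac{q^\theta-q^{-\theta}}2\Big\|_\square
&\ge\frac\rho{bw}\sum_{i\in X_1}\mathbb E_\omega\Big|\sum_lz_{(i,l),t}\prod_{j=2}^r\omega_{j,l_j}\Big|\\
&\ge\frac{3^{1-r}\rho}{bw}\sum_{i\in X_1}\Big(\sum_lz_{(i,l),t}^2\Big)^{1/2}
\ \ge\ \frac{3^{1-r}\rho}{4\sqrt w}.
\end{aligned}\tag{9}$$
The second step uses Bonami's inequality, and the third uses Cauchy–Schwarz.

Substituting (8) and (9) into (6) yields
$$\varepsilon\sqrt w\ge\tfrac14\,3^{1-r}c_1\rho-2\sqrt{r+2}\,C_1\rho^2 .$$
Fix $\rho$ small enough that the right side is a positive constant $c_2$. This choice also determines $g_0$. □

### 5.3 The lower bound

*Proof of the lower bound in Theorem 2.* Suppose $r\ge2$. With $n'=\gamma n/m$, choose
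$$g=\min\Big\{\Big\lfloor\Big(\frac{c_2}{2\varepsilon}\Big)^{2/(r-1)}\Big\rfloor,\ \Big\lfloor\frac{n'}2\Big\rfloor\Big\},\qquad s=\Big\lfloor\log_2\frac{n'}g\Big\rfloor,\qquad b=g2^s.$$
For small $\varepsilon_0$ and large $n$, Lemma 5 applies.

If the first term determines $g$, then $w=\Theta(\varepsilon^{-2})$ and
$$s=\Omega\big(\log(2+n/g)\big)=\Omega\big(\log(1+\varepsilon^2n^{r-1})\big)=\Omega(\Lambda).$$
Thus $bws=\Omega(n\Lambda/\varepsilon^2)$. If the second term determines $g$, then $bws=\Omega(n^r)=\Omega(D_L)$. This suffices because $n\Lambda/\varepsilon^2\le D_L$.

For $r=1$, it is enough to prove a bound of $\Omega(n)$. Take $b$ even, pair the items of $X_1$, and let $q^\theta$ assign masses $(1\pm\theta_i)/b$ to pair $i$. Then $(q^\theta+q^{-\theta})/2=q_0$. If $d\le b/4$, Lemma 4 gives an indistinguishable pair with $\|(q^\theta-q^{-\theta})/2\|_\square\ge1/2$. By (6), $\varepsilon\ge c_1/2$, which is excluded for small $\varepsilon_0$. □

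## 6 How Much Does Nonlinearity Save?

Tolerance alone does not explain the compression. For a fixed profile, affine interfaces remain nearly as large as at zero regret.

**Proposition 2.** *In the setting of Theorem 2, with $\varepsilon_0$ sufficiently small, every affine $\varepsilon_0$-sufficient interface has dimension $\Omega(D_L/\log^rn)$.*

Appendix B gives the proof. When the outcome size grows, the gap becomes exponential. We show this for the majority thresholds highlighted by Anonymous (2026).

**Theorem 3 (Exponential separation).** *Let $m$ be odd, $n=2m$, $K=m$, and $L(S,e)=\mathbf 1\{|S\cap e|<m/2\}$. For $0<\varepsilon\le1/12$, every affine $\varepsilon$-sufficient interface has dimension $2^{\Omega(n)}$, whereas*
$$\Omega(n^2)\le\dim_\varepsilon(L)\le O(n^3/\varepsilon^2).$$

*Proof.* Corollary 1 gives the upper bound. Represent sets by balanced sign vectors, so that $L=(1-B)/2$ with $B[S,e]=\operatorname{sign}\langle S,e\rangle$. For a signed measure $h$, let $h^c$ be its image under $e\mapsto-e$. Then $Bh^c=-Bh$. Since the decisions are also closed under negation, the regrets of any decision under $p$ and $p^c$ sum to $\|Bp\|_\infty$. Therefore
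$$R(p)=R(p^c)\quad\Longrightarrow\quad\|Bp\|_\infty\le2\varepsilon\le1/6.\tag{10}$$

**A submatrix.** Put $k=\lfloor m/4\rfloor$, and take $x,v\in\{-1,0,1\}^k$. In both vectors, replace $\pm1$ by $\pm(1,1,1,1)$. Replace $0$ by $(1,1,-1,-1)$ in $x$ and by $(1,-1,1,-1)$ in $v$. Pad both to length $m$ with fixed sign vectors of inner product one, and append their negatives. This produces a decision and an outcome with inner product $2(4\langle x,v\rangle+1)$. The corresponding entry of $B$ is $+1$ exactly when $\langle x,v\rangle\ge0$.

Fix an odd integer $t=\Theta(n)$ with $2t\le k$. Unused coordinates below are zero.

**Affine interfaces.** Let $R(p)=Wp+c$ have dimension $d$. Suppose $\|h\|_1=1$ and $W(h-h^c)=0$. With $h_\pm$ the positive and negative parts of $h$, the distribution $p=h_++(h_-)^c$ satisfies $p-p^c=h-h^c$ and $Bp=Bh$. By (10), $\|Bh\|_\infty\le\|h\|_1/6$ on a subspace of codimension at most $d$.

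Duality places every row of $B$ within maximum-norm distance $1/6$ of the annihilator of this subspace. Hence $B$ has an entrywise $1/6$-approximation of rank at most $d$. The submatrix above contains the majority pattern matrix of Appendix A, so $d=2^{\Omega(t)}$.

**Continuous interfaces.** Let $\mathbf e_i$ denote the standard basis vectors of $\mathbb R^t$. Use decisions $x=(\xi,-\mathbf e_j)$ and outcomes $v=(\mathbf e_i,y)$, where $\xi,y\in\{0,1\}^t$. Their entry in $B$ is $1-2(1-\xi_i)y_j$.

For $\theta\in[-1,1]^{t\times t}$, let $\mu_\theta$ draw $i$ uniformly and then draw independent bits $y_j$ with means $(1+\theta_{ij})/2$. Put $p_\theta=(\mu_\theta+\mu_{-\theta}^c)/2$. Then $p_{-\theta}=p_\theta^c$ and
$$(Bp_\theta)(\xi,j)=-\frac1t\sum_i(1-\xi_i)\theta_{ij}.$$
If $d\le t^2/2$, Lemma 4 gives $R(p_\theta)=R(p_\theta^c)$ for some $\theta$ whose entries have average absolute value at least $1/2$. Some column $j$ has the same property. Choose $\xi$ to retain either its positive or its negative entries, whichever have the larger total magnitude. Then $\|Bp_\theta\|_\infty\ge1/4$, contradicting (10). □

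## 7 Discussion and Implications

The active-layer dimension is the cost of exact decisions for every continuous interface. At small constant regret, it remains nearly the cost of an affine interface for a fixed profile. Nonlinear interfaces can be much smaller (Table 2), and their upper bound holds without symmetry or fixed cardinalities.

**Table 2:** Interface dimension at zero regret and at small constant regret.

| Loss | Zero regret | Constant regret, affine | Constant regret, continuous |
|---|---|---|---|
| Fixed profile of degree $r\ge2$ | $\Theta(n^r)$ | $\Omega(n^r/\log^rn)$ | $\Omega(n\log n)$, $O(n\log^2n)$ |
| Balanced majority | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $\Omega(n^2)$, $O(n^3)$ |

Continuity has a cost of its own. By Hoeffding's inequality, every distribution on subsets of $[n]$ can be replaced by $O(n/\varepsilon^2)$ scenarios with regret at most $\varepsilon$. Distributions on $k$ scenarios are encoded injectively by $2k$ generic linear measurements. Our lower bounds therefore apply to any continuous rule for choosing weighted scenarios. At small constant regret, such a rule needs $\Omega(n\log n)$ scenarios for every fixed nonlinear profile and $\Omega(n^2)$ for balanced majority.

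**Limitations.** We do not close the factor $1+\Lambda$ in Theorem 2 or the corresponding factor $n$ in Theorem 3. Theorem 1 concerns representation size. It does not provide a polynomial-time encoder or decoder, or a convex surrogate whose minimizer is the compressed interface.

## A Standard Results

Besides the inequalities of Hoeffding, Bernstein, and Pinsker, the proofs use the following results.

**Borsuk–Ulam.** A continuous map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ agrees at some pair of antipodal points.

**Johnson–Lindenstrauss.** Any $k\ge2$ points in Euclidean space admit a map $f$ into $\mathbb R^d$, with $d\le C\log k$, such that $\frac12\|v-v'\|_2\le\|f(v)-f(v')\|_2\le\|v-v'\|_2$.

**Kirszbraun.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

**Sauer–Shelah.** A subset of $\{\pm1\}^k$ with more than $\sum_{i<j}\binom ki$ elements realizes all sign patterns on some $j$ coordinates.

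**Bonami.** A polynomial $f$ of degree at most $r$ in independent uniform signs satisfies $\|f\|_k\le(k-1)^{r/2}\|f\|_2$ for $k\ge2$. Taking $k=4$ and applying Hölder's inequality gives $\|f\|_1\ge3^{-r}\|f\|_2$.

**Majority pattern matrix.** For odd $t$, consider the matrix $\operatorname{sign}\langle x,v\rangle$. Here $x\in\{\pm1\}^{2t}$, and $v\in\{-1,0,1\}^{2t}$ has exactly one nonzero entry in each of $t$ fixed disjoint pairs. Sherstov (2011) proves that every entrywise $1/6$-approximation has rank $\Omega(2^k)$, where $k$ is the $1/3$-approximate degree of majority on $t$ bits. Paturi (1992) proves that $k=\Omega(t)$.

**Leverage reweighting** (Cohen et al., 2015, Lemma 1). For $V\in\mathbb R^{N\times k}$ and $\alpha>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $k/\alpha$ of whose diagonal entries differ from one, such that the orthogonal projection onto the column space of $WV$ has all diagonal entries at most $\alpha$.

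## B Affine Interfaces for a Fixed Profile

We prove Proposition 2 using the notation of Section 5.1. Put $Q=b^r$, and consider $q^\pm=(1\pm\theta)q_0$ with $\theta\in[-1,1]^Q$. Normalization and agreement of a $d$-dimensional affine interface at $p[q^\pm]$ amount to $V^\top\theta=0$, for a matrix $V$ with $d+1$ columns.

Apply leverage reweighting with $\alpha=2(d+1)/Q$, and let $P$ be the resulting projection. At least half of the diagonal entries of $W$ equal one.

Let $\chi=x_1\otimes\dots\otimes x_r$ for independent uniform sign vectors $x_j$. Each $(P\chi)_i$ has degree at most $r$ and second moment $P_{ii}\le\alpha$. Bonami's inequality with $k=\lceil\log Q\rceil+2$ gives
$$\mathbb E\|P\chi\|_\infty\le Q^{1/k}k^{r/2}\sqrt\alpha\le e\,k^{r/2}\sqrt\alpha .$$
If $d+1\le cQ/\log^rQ$ for a sufficiently small $c$, some $\chi$ therefore has $\|P\chi\|_\infty\le1/2$.

Take $\theta=\frac23W(\chi-P\chi)$. Then $V^\top\theta=0$, $\|\theta\|_\infty\le1$, and $\theta_i\chi_i\ge W_{ii}/3$ for all $i$. Hence $\|(q^+-q^-)/2\|_\square\ge1/6$, while $(q^++q^-)/2=q_0$. Lemma 3 gives $\varepsilon_0\ge c_1/6$, a contradiction for small $\varepsilon_0$. Since $Q=\Theta(D_L)$, the proposition follows. □
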